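# Optimal Augmentation for Outcome-Informed Weighting: Vanishing Oracle Variance and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The Augmented Marginal outcome density Ratio (AMR) estimator of Yang and Evans (2025) subtracts a function of the covariates from the outcome, and then conditions the inverse propensity weight on the result. With known weights, its variance is at most the nonparametric efficiency bound. The function it subtracts is borrowed from augmented inverse propensity weighting, and we ask which function is best. We show that the infimum of the oracle variance is zero. Adding independent noise to the outcome approaches this infimum, uniformly over propensity scores and without losing double robustness. We then determine how large the added term must be. For a constant effect $\theta\neq0$, oracle variance $\lambda$ requires mean square $\exp\{(4\pi|\theta|+o(1))/\sqrt\lambda\}$, and the constant is sharp. For heterogeneous effects the cost is polynomial in $1/\lambda$, and we express it, up to constant factors, through the Qini curve. Least squares estimation of the weights adds this cost to the actual variance.

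*Key words:* average treatment effect, marginal density ratio, control variates, Fisher information of scale, Qini curve, weak overlap.

## 1 Introduction

Inverse propensity weighting (IPW) remains unbiased for the average treatment effect (ATE) when a function of the covariates is subtracted from the outcome. The variance is quadratic in that function, and its minimizer $\mu^*(X)$ gives the augmented estimator AIPW (Robins et al., 1994).

A second way to reduce variance is to replace the weight by its conditional expectation given the outcome. Applied to IPW, this gives the marginal ratio (MR) estimator of Taufiq et al. (2023). Yang and Evans (2025) apply it to AIPW, conditioning on $Y-\mu^*(X)$, and obtain AMR. They show that the oracle version, in which the weight function is known, can fall below the efficiency bound. They attribute the gain to the removal of irrelevant covariate information.

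Once the two devices are combined, the subtracted function also determines what the weight is conditioned on. There is then no reason for $\mu^*$ to remain optimal. *Which augmentation is best for outcome-informed weighting?* We give three answers.

1. The oracle variance can be made arbitrarily small by adding independent noise, drawn from a fixed sequence of distributions.
2. If the conditional effect is constant, the added term must be exponentially large. Independent noise attains the optimal constant in the exponent.
3. If the conditional effect varies, polynomial size suffices. The optimal order is attained by choosing each unit's noise level from the rank of its conditional effect.

Thus the oracle variance has no positive floor set by outcome noise, confounding or overlap, and it cannot serve as a criterion for choosing the augmentation.

Section 2 gives the set-up and reviews earlier work. Section 3 defines the estimators and proves that their oracle variance can vanish. Section 4 determines the cost, Section 5 gives examples, and Section 6 discusses the consequences. All proofs are in Appendix A.

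## 2 Background

### 2.1 Problem set-up and notation

We observe independent copies of $(X,A,Y)$, with covariates $X$, binary treatment $A$ and integrable potential outcomes $Y^0,Y^1$. Sample averages are denoted by $\mathbb P_n$. Let $\mu^a(X)=\mathbb E[Y^a\mid X]$, $\tau=\mu^1-\mu^0$ and $\theta=\mathbb E\tau(X)$. The propensity score $\pi(X)$ always carries its argument, so a bare $\pi$ is the usual constant. The following holds throughout.

**Assumption 1 (Identification).** $0<\pi(X)<1$, $\ (Y^0,Y^1)\perp A\mid X$, and $Y=Y^A$.

Following Yang and Evans (2025), put
$$
h=\frac{A-\pi(X)}{\pi(X)\{1-\pi(X)\}},\qquad \mu^*(X)=\pi(X)\mu^0(X)+\{1-\pi(X)\}\mu^1(X),
$$
and $Y^*=Y-\mu^*(X)$. We also write $Y^{*a}=Y^a-\mu^*(X)$ and $\langle t\rangle=(1+t^2)^{1/2}$. The $L_2(\mathbb P)$ norm is $\|\cdot\|_2$, and $\asymp$ denotes equality up to constant factors. *Strict overlap* means $\eta\le\pi(X)\le1-\eta$ for some $\eta>0$. It is assumed only where stated.

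### 2.2 Oracle variance and the efficiency bound

The nonparametric efficiency bound for $\theta$ is $\sigma^2_{\rm eff}=\operatorname{Var}(hY^*)$ (Hahn, 1998). The oracle AMR estimator averages $\mathbb E[h\mid Y^*]Y^*$. This is a conditional expectation of $hY^*$, so its variance is at most $\sigma^2_{\rm eff}$. There is no conflict with the bound, since the oracle is given a function of the unknown law.

### 2.3 Related work

Rowland et al. (2020) and Liu et al. (2020) study conditional importance weights in off-policy evaluation. Rowland et al. (2020, Proposition 4.4) show that, for a fixed integrand, the best sufficient conditioning variable is the integrand itself. Taufiq et al. (2023) compare MR with IPW and doubly robust estimators. The closest work is Yang and Evans (2025), whose Proposition 2 considers the two augmentations $0$ and $\mu^*$ without ordering them in general. We know of no earlier attempt to optimize over augmentations.

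Optimal control variates for weighted estimators are still being studied; see Jeunen and Gupta (2026), Najmi and Keselman (2026) and Zhao (2026). There the weights do not change with the control variate. Here they do, and the problem is no longer quadratic.

Several of our tools are classical. The squared-cosine density minimizes Fisher information on an interval (Huber, 1974; Bickel, 1981). Our lower bounds use test functions in the manner of the variational definitions of Fisher information for location (Huber, 1981) and scale (Ruckdeschel and Rieder, 2010). The logarithmic reduction of scale to location is also in Huber (1981). The Qini curve is due to Radcliffe (2007), and we use the centered form in Yadlowsky et al. (2021). Our removal of randomization follows Dvoretzky et al. (1951) and Uhl (1969).

## 3 Methodology

### 3.1 Shifted marginal ratio estimators

Let $U$ be uniform on $(0,1)$ and independent of $(X,A,Y^0,Y^1)$. It supplies all auxiliary randomness below. The analyst can generate it, or take it from a continuous spurious covariate.

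**Definition 1 (Shifts and their cost).** A *shift* is a square-integrable variable $N=g(X,U)$. Put $R=Y^*+N$ and $w_N(R)=\mathbb E[h\mid R]$. The oracle estimator is $\mathbb P_n[w_N(R)R]$. Define
$$
V(N)=\operatorname{Var}\{w_N(R)R\},\qquad B(\lambda)=\inf\{\mathbb EN^2: V(N)\le\lambda\}.
$$

AMR corresponds to $N=0$, and MR to $N=\mu^*(X)$. Section 4.3 shows when $U$ can be dispensed with.

**Proposition 1 (Basic properties).**

(a) The oracle estimator is unbiased for every shift, and $B$ is convex.

(b) Let $\hat h$ and $\hat Y^*$ be built from fixed working nuisance functions, with $\hat h$ bounded and $\hat Y^*$ integrable. If $\mathbb E[N\mid X]=0$, then
$$
\mathbb E\big\{\mathbb E[\hat h\mid \hat Y^*+N](\hat Y^*+N)\big\}=\mathbb E[\hat h\hat Y^*].
$$

(c) Let $\hat w$ minimize $\mathbb P_n\{h-f(R)\}^2$ over a linear space of functions containing $f(r)=r$. Then $\mathbb P_n[\hat w(R)R]=\mathbb P_n[hR]$. If $\sigma^2_{\rm eff}<\infty$, then $n$ times the variance of this estimator equals
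$$
\sigma^2_{\rm eff}+\mathbb E\frac{N^2}{\pi(X)\{1-\pi(X)\}}.\tag{1}
$$

By (b), a conditionally centered shift gives the oracle exactly the bias of AIPW, so double robustness is retained. Part (c) uses the familiar symmetry of least squares weights; compare Bruns-Smith et al. (2023). It explains our choice of cost. If $V(N)\le\lambda$, then (1) exceeds the efficiency bound by at least $4B(\lambda)$. Under strict overlap, the smallest possible excess has the same order as $B(\lambda)$.

### 3.2 Weighting with noise

Call a shift *smooth* if, given $X=x$, it has a positive density $\rho(x,t)$ that is even and twice continuously differentiable in $t$, with
$$
|\partial_t\rho|\le4\rho/\langle t\rangle,\qquad|\partial_t^2\rho|\le24\rho/\langle t\rangle^2.\tag{2}
$$
For such a shift, put
$$
\bar\rho(t)=\mathbb E\rho(X,t),\qquad m(t)=\mathbb E[\tau(X)\rho(X,t)],\qquad J(N)=\int\frac{\{tm'(t)+\theta\bar\rho(t)\}^2}{\bar\rho(t)}\,dt .
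$$

**Theorem 1 (Oracle variance of a smooth shift).** *Let $N$ be smooth. Suppose that either*

(i) *$N$ is independent of $X$ and $\mathbb E|Y^{*a}|^8\le K$ for $a=0,1$; or*

(ii) *$\mathbb E[|Y^{*a}|^8\mid X]\le K$ for $a=0,1$.*

*Then, with $C_K$ depending only on $K$,*
$$
\big|V(N)^{1/2}-J(N)^{1/2}\big|\le C_K\big(\mathbb E\langle N\rangle^{-2}\big)^{1/2}.
$$

In case (i) we have $m=\theta\bar\rho$, so
$$
J(N)=\theta^2\int(1+t\bar\rho'/\bar\rho)^2\bar\rho\,dt .
$$
This is $\theta^2$ times the Fisher information of scale of the noise. It is small when $\log|N|$ has a slowly varying density, which suggests the following construction.

**Definition 2 (Noise with a given log-scale).** Let $T\ge0$ be a bounded function of $(X,U)$. Independently of $(X,T)$ and of each other, draw a fair sign $\varepsilon$ and a variable $\Lambda$ with density $\psi(u)=(2/\pi)\operatorname{sech}^3u$. Set
$$
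N[T]=\varepsilon\sinh(T+\Lambda).
$$

These shifts are conditionally centered, so Proposition 1(b) applies.

**Theorem 2 (The oracle variance can vanish).** *Suppose $\mathbb E|Y^{*a}|^8\le K$ for $a=0,1$. Let $T_\ell$ be independent of the data, with density $(2/\ell)\sin^2(\pi s/\ell)$ on $[0,\ell]$. Then*
$$
V(N[T_\ell])^{1/2}\le\frac{2\pi|\theta|}{\ell}+\frac{C_K}{\ell^{3/2}},\qquad \mathbb E\,N[T_\ell]^2\le Ce^{2\ell},
$$
*where $C$ is absolute. In particular, $\inf_NV(N)=0$.*

Since $|\mu^*|\le|\mu^0|+|\mu^1|$, the constant $K$ can be chosen from the eighth moments of the potential outcomes alone. The bound is therefore uniform over propensity scores, and it holds even when $\sigma^2_{\rm eff}=\infty$.

## 4 The price of a small oracle variance

The lower bounds need a condition ensuring that the outcome is noisy.

**Assumption 2 (Outcome noise).** For $a=0,1$, we have $\mathbb E[|Y^{*a}|^8\mid X]\le K$. The conditional density of $Y^{*a}$ given $X=x$ exists and is at most $K$. On every bounded interval it is bounded away from zero, uniformly in $x$.

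This assumption makes $\tau$ bounded. It holds in the Gaussian model of Yang and Evans (2025, Example 1) whenever $\tau$ is bounded, for any baseline $\mu^0$ and any propensity score.

In this section we take $\theta\ne0$. After changing the signs of $Y$ and $N$ if necessary, we may assume $\theta>0$. Constants may depend on the law of the data, but not on $\lambda$ or $N$. Lemma 2 in the appendix shows that $V(N)>0$ for every shift under Assumption 2. Hence no augmentation is optimal, and the remaining question is how fast $B(\lambda)$ grows.

### 4.1 Constant effects

**Theorem 3 (Exponential cost).** *Under Assumption 2, if $\tau(X)=\theta>0$ almost surely, then*
$$
\log B(\lambda)=\frac{4\pi\theta}{\sqrt\lambda}+O(\lambda^{-1/4})\qquad(\lambda\downarrow0).
$$
*For non-constant $\tau$, the same formula holds if the infimum defining $B$ is restricted to shifts independent of $X$.*

With a constant effect, no use of the covariates improves the leading term achieved by independent noise.

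### 4.2 Heterogeneous effects

Let $\tau^\downarrow$ be the non-increasing rearrangement of $\tau(X)$ on $(0,1)$. Write $\tau(X)=\tau^\downarrow(W)$, where the rank $W$ is uniform and ties are broken using $U$. The centered Qini curve is
$$
\Gamma(p)=\int_0^p\{\tau^\downarrow(z)-\theta\}\,dz .
$$
It is the gain from treating the best fraction $p$ of the population instead of a random fraction $p$. Define
$$
s_\lambda(p)=\int_0^p\frac{\tau^\downarrow(z)}{\lambda+\Gamma(z)}\,dz,\qquad M(\lambda)=\int_0^1e^{2s_\lambda(p)}\,dp .
$$

**Theorem 4 (The Qini curve determines the cost).** *Under Assumption 2, if $\theta>0$ and $\tau(X)$ is not almost surely constant, then*
$$
B(\lambda)\asymp M(\lambda)\qquad(\lambda\downarrow0).
$$
*The order is attained by $N[s_{c\lambda}(W)]$ for a sufficiently small constant $c>0$.*

The lower bound covers all shifts, with no smoothness or centering condition. Among units with positive effects, the construction gives the least noise to those with the largest effects. The average effect then falls as the noise level rises, which lets the two terms in $tm'+\theta\bar\rho$ cancel over a much shorter range of scales.

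Let $\tau_-<\theta<\tau_+$ be the essential infimum and supremum of $\tau(X)$.

**Corollary 1 (Polynomial cost).** *Under the conditions of Theorem 4, $B(\lambda)=\lambda^{-\kappa+o(1)}$, where*
$$
\kappa=\frac{2\tau_+}{\tau_+-\theta}+\frac{\max(3\tau_--\theta,\,0)}{\theta-\tau_-}.
$$
*If $\tau^\downarrow$ approaches its limits at $0$ and $1$ at Hölder rates, then $B(\lambda)\asymp\lambda^{-\kappa}$ when $\theta\ne3\tau_-$, and $B(\lambda)\asymp\lambda^{-\kappa}\log(1/\lambda)$ when $\theta=3\tau_-$.*

The exponent depends only on the mean and range of the conditional effect. The smallest effect matters only when it exceeds one third of the ATE.

### 4.3 Deterministic augmentations

**Proposition 2 (Randomization is not needed).** *Suppose that Assumption 2 and strict overlap hold, and that the law of $X$ has no atoms. Then $B(\lambda)$ is unchanged, for every $\lambda>0$, if only shifts $N=g(X)$ are allowed.*

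Under these conditions, the zero infimum and both cost formulas hold for ordinary augmentations, which are functions of the covariates alone.

## 5 Examples

**Example 1 (Nothing to filter).** Consider a balanced randomized trial without covariates, with $Y^a\sim\mathcal N(a\theta,\sigma^2)$. The efficiency bound is $4\sigma^2$. Add $s$ times an independent Student variable with three degrees of freedom. This shift satisfies (2) for $s\ge1$, and its Fisher information of scale is $1$. By Theorem 1, the oracle variance tends to $\theta^2$ as $s\to\infty$, for every $\sigma^2$. The noise of Theorem 2 takes it to zero.

**Example 2 (Many instruments).** The synthetic design of Yang and Evans (2025, Section 5.1) has $\tau\equiv5$ and standard normal errors. Overlap deteriorates as instruments are added. The variables $Y^{*a}$ are conditionally normal with means in $[-5,5]$, so Theorem 2 holds uniformly in the number of instruments. Theorem 3 gives $\log B(\lambda)\sim20\pi/\sqrt\lambda$.

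**Example 3 (Increasing heterogeneity).** Under Assumption 2, let $\tau(X)$ be uniform on $[\theta(1-\delta),\theta(1+\delta)]$. Then
$$
\kappa=\begin{cases}4/\delta-1,&0<\delta\le2/3,\\ 2+2/\delta,&\delta\ge2/3.\end{cases}
$$
The exponent diverges as $\delta\downarrow0$, in agreement with Theorem 3.

## 6 Discussion

A small oracle variance means that $w_N(R)R$ is close to $\theta$. The weight function is then approximately $\theta/r$ where the shifted outcomes lie, so knowing it nearly amounts to knowing the answer. Theorem 2 shows that noise alone can bring this about. Theorems 3 and 4, together with (1), give the price paid when the weights are instead fitted by least squares.

It follows that ranking augmentations by their oracle variance can select estimators with arbitrarily large actual variance. The choice $\mu^*$ is justified by (1), which it minimizes. Our results do not contradict the finite-sample gains reported by Yang and Evans (2025), whose regularized weights trade bias against variance. Nor do they supply a feasible estimator that beats AIPW.

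All our variances are evaluated at the true nuisance functions. The cost formulas exclude $\theta=0$ and discrete outcomes, although Theorem 2 covers both. Some noise condition is needed for the lower bounds: if the potential outcomes are functions of $X$ with a constant difference, then $V(0)=0$.

## Appendix A. Main proofs

Constants $c,C>0$ may change from line to line. Given $X$, a shift is independent of $(A,Y^0,Y^1)$. So for measurable $\Phi$ of at most linear growth, Assumption 1 gives
$$
\mathbb E[h\Phi(R)]=\mathbb E[\Phi(N+Y^{*1})-\Phi(N+Y^{*0})].\tag{3}
$$
We often use $|Y^*|\le|Y^{*0}|+|Y^{*1}|$ and
$$
(1+|y|)^{-1}\le\langle t+y\rangle/\langle t\rangle\le1+|y|.\tag{4}
$$

### A.1 Proof of Proposition 1

(a) Unbiasedness is (3) with $\Phi(r)=r$. Suppose that an independent coin $I$ selects one of two shifts. Then
$$
V(N)=\operatorname{Var}\mathbb E[hR\mid R]\le\operatorname{Var}\mathbb E[hR\mid R,I].
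$$
The right side is the weighted average of the two oracle variances, because both conditional means equal $\theta$. Second moments also average, so $B$ is convex.

(b) By the tower property, the left side is $\mathbb E[\hat h\hat Y^*]+\mathbb E[\hat hN]$. The last term is zero.

(c) The normal equations give $\mathbb P_n[\{h-\hat w(R)\}R]=0$. Formula (1) follows from $\mathbb E[h^2\mid X]=[\pi(X)\{1-\pi(X)\}]^{-1}$ and
$$
\mathbb E[h^2Y^*\mid X]=\frac{\mu^1-\mu^*}{\pi(X)}+\frac{\mu^0-\mu^*}{1-\pi(X)}=\tau-\tau=0.\qquad\square
$$

### A.2 Proof of Theorem 1

All constants here depend only on $K$. The densities of $N+Y^{*a}$ and $R$ are
$$
q_a(r)=\mathbb E\rho(X,r-Y^{*a}),\qquad q(r)=\mathbb E\rho(X,r-Y^*).
$$
By (3), $w_N=(q_1-q_0)/q$, and hence
$$
V(N)=\int\frac{\{r(q_1-q_0)-\theta q\}^2}{q}\,dr.\tag{5}
$$

Subadditivity of $\operatorname{arsinh}$ on $[0,\infty)$ gives
$$
\big|\operatorname{arsinh}|r-y|-\operatorname{arsinh}|r|\big|\le\operatorname{arsinh}|y|\le\log(1+2|y|).
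$$
Since $\rho$ is even, (2) therefore implies
$$
(1+2|y|)^{-4}\le\rho(x,r-y)/\rho(x,r)\le(1+2|y|)^4.\tag{6}
$$
Taylor's theorem, (2), (4) and (6) now yield
$$
\begin{aligned}
|\rho(x,r-y)-\rho(x,r)|&\le C(1+|y|)^6\rho(x,r)/\langle r\rangle,\\
|\rho(x,r-y)-\rho(x,r)+y\,\partial_r\rho(x,r)|&\le C(1+|y|)^8\rho(x,r)/\langle r\rangle^2.
\end{aligned}
$$
Take expectations, conditioning first on $X$ in case (ii). Uniformly in $r$,
$$
q=\bar\rho\{1+O(\langle r\rangle^{-1})\},\qquad q_1-q_0=-m'+O(\bar\rho\langle r\rangle^{-2}),\qquad|rm'|\le C\bar\rho .
$$
Jensen's inequality and (6) also give $q\ge c\bar\rho$. Thus $(\bar\rho/q)^{1/2}=1+O(\langle r\rangle^{-1})$, and
$$
\frac{r(q_1-q_0)-\theta q}{\sqrt q}=-\frac{rm'+\theta\bar\rho}{\sqrt{\bar\rho}}+O\Big(\frac{\sqrt{\bar\rho}}{\langle r\rangle}\Big).
$$
The triangle inequality in $L_2(dr)$ completes the proof. $\square$

### A.3 Proof of Theorem 2

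The next lemma gives the upper bounds in both Theorems 2 and 4.

**Lemma 1.** *Suppose that either condition (ii) of Theorem 1 holds, or $T$ is independent of $X$ and the moment bound in (i) holds. Put*
$$
\phi(u)=\mathbb E\psi(u-T),\qquad\nu(u)=\mathbb E[\tau(X)\psi(u-T)],\qquad D=\frac{\nu'-\nu+\theta\phi}{\phi}.
$$
*Then $|D|\le C_K$, $\ \mathbb E\,N[T]^2\le C\,\mathbb Ee^{2T}$, and*
$$
V(N[T])^{1/2}\le\Big(\int D^2\phi\Big)^{1/2}+C_K\big(\mathbb Ee^{-2T}\big)^{1/2}.
$$

*Proof.* The density of $\sinh(s+\Lambda)$ is $\psi(\operatorname{arsinh}t-s)/\langle t\rangle$. Its logarithmic derivative is $-b(t)/\langle t\rangle$, where
$$
b(t)=3\tanh(\operatorname{arsinh}t-s)+t/\langle t\rangle .
$$
We have $|b|\le4$ and $|b'|\le4/\langle t\rangle$, so (2) holds. Mixing and reflection preserve (2), and hence $N[T]$ is smooth. Also $|\nu|+|\nu'|\le C_K\phi$, which bounds $D$.

Without the sign $\varepsilon$, we would have $\bar\rho=\phi(u)/\cosh u$ and $m=\nu(u)/\cosh u$ at $t=\sinh u$. The integral defining $J$ is convex in $(m,\bar\rho)$ and invariant under reflection. Including the sign therefore cannot increase it, so
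$$
J(N[T])\le\int\frac{(\nu'\tanh u-\nu\tanh^2u+\theta\phi)^2}{\phi}\,du .
$$
Each of $1-\tanh u$, $1-\tanh^2u$ and $\operatorname{sech}u$ lies in $[0,2e^{-u}]$. Since $\langle N[T]\rangle=\cosh(T+\Lambda)$, Theorem 1 and the triangle inequality give
$$
V(N[T])^{1/2}\le\Big(\int D^2\phi\Big)^{1/2}+C_K\|e^{-T-\Lambda}\|_2 .
$$
Finally, $\mathbb Ee^{2|\Lambda|}<\infty$ and $|N[T]|\le e^{T+|\Lambda|}$. $\square$

Let $\zeta$ be the density of $T_\ell$. Then $\nu=\theta\phi$ and $\phi=\psi*\zeta$. By Cauchy–Schwarz, $\phi'^2\le\phi\cdot\{\psi*(\zeta'^2/\zeta)\}$, so
$$
\int D^2\phi=\theta^2\int\frac{\phi'^2}{\phi}\le\theta^2\int_0^\ell\frac{\zeta'^2}{\zeta}=\frac{4\pi^2\theta^2}{\ell^2}.
$$
Moreover, $\zeta(s)\le2\pi^2s^2/\ell^3$ gives $\mathbb Ee^{-2T_\ell}\le C\ell^{-3}$. Lemma 1 proves the theorem. $\square$

### A.4 An inequality for arbitrary shifts

For $F\in C^2[0,\infty)$, let $\|F\|_{C^2}=\max_{0\le j\le2}\sup|F^{(j)}|$. The important feature of the next lemma is that the error term is bounded by the oracle variance itself.

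**Lemma 2.** *Let Assumption 2 hold and let $\theta>0$. For any shift $N$, put $V=V(N)$ and $S=\log\langle N\rangle$. Then $\mathbb E\langle N\rangle^{-1}\le CV$. Moreover, whenever $\|F\|_{C^2}<\infty$,*
$$
\big|\mathbb E[\tau(X)F'(S)+\{\tau(X)-\theta\}F(S)]\big|\le\sqrt V\,\|F(S)\|_2+C\|F\|_{C^2}V.\tag{7}
$$

*Proof.* We may assume $V<\infty$. For bounded $f$, put $\Phi(r)=rf(r)$. Applying (3) and Cauchy–Schwarz to $\mathbb E[\{w_N(R)R-\theta\}f(R)]$ gives
$$
\big|\mathbb E[\Phi(N+Y^{*1})-\Phi(N+Y^{*0})-\theta f(R)]\big|\le\sqrt V\,\|f(R)\|_2.\tag{8}
$$
Write $H_j=\mathbb E\langle N\rangle^{-j}$. We make three choices of $f$.

*Step 1.* Take $f(r)=\langle r\rangle^{-1}$, so that $\Phi'(r)=\langle r\rangle^{-3}$. By (4) and the conditional moment bounds,
$$
\mathbb E|\Phi(N+Y^{*a})-\Phi(N)|\le CH_2,\qquad\mathbb Ef(R)\ge cH_1,\qquad\mathbb Ef(R)^2\le CH_2 .
$$
Thus (8) gives $c\theta H_1\le CH_2+C\sqrt{VH_2}$, and so
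$$
H_1\le C_1(V+H_2).\tag{9}
$$

*Step 2.* Take $f(r)=\mathbf 1\{|r|\le\delta\}$ with $0<\delta\le1$, and let $P_\delta=\mathbb P(|R|\le\delta)$. The upper density bound and Markov's inequality give
$$
\mathbb P(|N+Y^{*a}|\le\delta\mid X,N)\le\min(2K\delta,\,C\langle N\rangle^{-2})\le C\delta^{1/2}\langle N\rangle^{-1}.
$$
Hence (8) yields $\theta P_\delta\le C\delta^{3/2}H_1+\sqrt{VP_\delta}$, and therefore $P_\delta\le C(V+\delta^{3/2}H_1)$.

For each $L>0$, the lower density bound gives $P_\delta\ge c_L\delta\,\mathbb P(|N|\le L)$. It follows that
$$
H_2\le H_1/L+\mathbb P(|N|\le L)\le(L^{-1}+C_L\delta^{1/2})H_1+C_LV/\delta .
$$
Choose $L$ and then $\delta$ so that $C_1(L^{-1}+C_L\delta^{1/2})\le1/2$. Now (9) gives $H_2\le H_1\le CV$.

*Step 3.* Take $f(r)=F(\log\langle r\rangle)$. Then
$$
\Phi'(r)=(F+F')(\log\langle r\rangle)-\frac{F'(\log\langle r\rangle)}{\langle r\rangle^2},\qquad|f'(r)|+|\Phi''(r)|\le\frac{C\|F\|_{C^2}}{\langle r\rangle}.
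$$
Expand about $N$, condition on $(X,N)$, and use (4). The expectations in (7) and (8) differ by at most $C\|F\|_{C^2}H_1$. Similarly,
$$
\|f(R)-F(S)\|_2\le C\|F\|_{C^2}\sqrt{H_2}.
$$
Step 2 now gives (7). $\square$

From now on, $\chi$ is a fixed smooth non-decreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A.5 Proof of Theorem 3

For the upper bound, apply Theorem 2 with $\ell=2\pi\theta\lambda^{-1/2}+C\lambda^{-1/4}$ and $C$ sufficiently large.

For the lower bound, let $V(N)\le\lambda$. In both cases of the theorem, the expectation in (7) equals $\theta\,\mathbb EF'(S)$. Since $2\sqrt\lambda\,x-x^2\le\lambda$, we obtain
$$
\mathbb E[2\theta F'(S)-F(S)^2]\le\lambda(1+C\|F\|_{C^2}).\tag{10}
$$
For a constant $C_2>0$ to be chosen, set
$$
\delta=\lambda^{1/4},\qquad\omega=\{\lambda(1+C_2\delta)\}^{1/2},\qquad\ell=\frac{4\theta}{\omega}\arctan\frac\delta\omega .
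$$
On $[0,\ell]$, define
$$
F_0(s)=\omega\tan\frac{\omega(s-\ell/2)}{2\theta}.
$$
Then $|F_0|\le\delta$ and $2\theta F_0'=\omega^2+F_0^2$. Let $F(s)=F_0(s)\chi(\ell-s)$ for $s\le\ell$, and $F(s)=0$ for $s>\ell$.

For small $\lambda$ we have $\omega\le\delta\le1$. The differential equation then gives $\|F\|_{C^2}\le C\delta$, with $C$ independent of $C_2$. The function $2\theta F'-F^2$ equals $\omega^2$ on $[0,\ell-1]$ and is at least $-C$ everywhere. So (10) gives
$$
\omega^2-C\,\mathbb P(S>\ell-1)\le\lambda(1+C_3\delta),
$$
with $C_3$ independent of $C_2$. Taking $C_2=C_3+1$ yields $\mathbb P(S>\ell-1)\ge c\lambda^{5/4}$. Therefore
$$
1+\mathbb EN^2=\mathbb Ee^{2S}\ge c\lambda^{5/4}e^{2\ell}.
$$
Finally, $\arctan x\ge\pi/2-1/x$ gives
$$
\ell\ge2\pi\theta/\omega-4\theta/\delta=2\pi\theta\lambda^{-1/2}-O(\lambda^{-1/4}).\qquad\square
$$

### A.6 Proof of Theorem 4

The function $\Gamma$ is concave, vanishes at $0$ and $1$, and is not identically zero. Hence $\Gamma(p)\ge cp(1-p)$. Rescaling by $\lambda$ near each endpoint shows that
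$$
\int_0^1\frac{\lambda+\sqrt{\lambda p(1-p)}}{\{\lambda+\Gamma(p)\}^2}\,dp\le C.\tag{11}
$$
Since $\tau^\downarrow=\Gamma'+\theta$ almost everywhere, we also have
$$
s_\lambda(p)\ge\log\{1+\Gamma(p)/\lambda\}\ge0.\tag{12}
$$
In particular, $M(\lambda)\to\infty$ as $\lambda\downarrow0$.

**Upper bound.** Apply Lemma 1 with $T=s_\lambda(W)$. The identity $(\lambda+\Gamma)s_\lambda'=\tau^\downarrow$ gives
$$
\begin{aligned}
(\nu'-\nu+\theta\phi)(u)&=\int_0^1\big\{\tau^\downarrow\psi'(u-s_\lambda)-\Gamma'\psi(u-s_\lambda)\big\}\,dp\\
&=-\int_0^1\frac{d}{dp}\big\{(\lambda+\Gamma)\psi(u-s_\lambda)\big\}\,dp\\
&=\lambda\{\psi(u)-\psi(u-s_\lambda(1))\}.
\end{aligned}
$$
Thus $\int|D|\phi\le2\lambda$. As $D$ is bounded, $\int D^2\phi\le C\lambda$. By (11) and (12), $\mathbb Ee^{-2T}\le C\lambda$. Lemma 1 therefore gives
$$
V(N[T])\le C\lambda,\qquad\mathbb E\,N[T]^2\le CM(\lambda).
$$
For fixed $c\in(0,1)$, (11) shows that $\sup_p|s_{c\lambda}(p)-s_\lambda(p)|$ is bounded in $\lambda$. Hence $M(c\lambda)\asymp M(\lambda)$, and replacing $\lambda$ by $c\lambda$ proves the upper bound.

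**Lower bound.** Let $V(N)\le\lambda$, and put
$$
P(u)=\mathbb E\chi(u-S),\qquad y(u)=\mathbb E[\tau(X)\chi(u-S)].
$$
The function $y$ is continuously differentiable and vanishes for $u\le0$. We show that it can rise only slowly towards its limit $\theta$.

*Step 1: a differential inequality.* Apply (7) with $F(s)=\chi(u-s)-P(u)$. Since $0\le\chi\le1$, we have $\|F(S)\|_2^2\le P(1-P)$. Hence
$$
y'\le y-\theta P+\sqrt{\lambda P(1-P)}+C\lambda.\tag{13}
$$

Let $G(p)=\int_0^p\tau^\downarrow=\theta p+\Gamma(p)$, and let $p_1=\min\{p:G(p)=\theta\}$. By concavity, $\tau^\downarrow>0$ on $(0,p_1)$, so $G$ is strictly increasing on $[0,p_1]$. Among $[0,1]$-valued weights with mean $P$, the weighted expectation of $\tau(X)$ is largest for the indicator of the top fraction $P$. Therefore $y(u)\le G(P(u))$.

Suppose that $y(u)=G(z)$ with $z\in[0,p_1]$. Then $P=P(u)\ge z$, and
$$
y-\theta P=\Gamma(z)-\theta(P-z).
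$$
Also,
$$
\sqrt{\lambda P(1-P)}\le\sqrt{\lambda z(1-z)}+\sqrt{\lambda(P-z)}\le\sqrt{\lambda z(1-z)}+\theta(P-z)+\frac{\lambda}{4\theta}.
$$
Substituting into (13) gives, for a constant $C\ge1$,
$$
y'(u)\le k(z):=\Gamma(z)+\sqrt{\lambda z(1-z)}+C\lambda.\tag{14}
$$

*Step 2: a tail bound.* Fix $z\in(0,p_1]$ and suppose that $y(u)\ge G(z)$. By continuity, there are $0\le u_0<u_1\le u$ with $y(u_0)=0$, $y(u_1)=G(z)$, and $0\le y\le G(z)$ between them. By (14),
$$
u\ge\int_{u_0}^{u_1}\frac{y'(v)}{k(G^{-1}(y(v)))}\,dv=\int_0^z\frac{\tau^\downarrow(p)}{k(p)}\,dp>s_\lambda(z)-C_4,
$$
where the last inequality follows from (11). Consequently $y(s_\lambda(z)-C_4)<G(z)$.

For every $u$ we have
$$
\theta-y(u)=\mathbb E[\tau(X)\{1-\chi(u-S)\}]\le\tau_+\mathbb P(S>u-1).
$$
Combining the last two facts gives
$$
\tau_+\,\mathbb P\{S+C_4+1>s_\lambda(z)\}\ge\theta-G(z)=\int_z^{p_1}\tau^\downarrow(p)\,dp.\tag{15}
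$$

*Step 3: the second moment.* Let $Z$ have density $\tau^\downarrow/\theta$ on $(0,p_1)$, where $s_\lambda$ is continuous and strictly increasing. By (15), together with $S\ge0$ and $\tau_+\ge\theta$,
$$
\tau_+\mathbb P(S+C_4+1>v)\ge\theta\,\mathbb P\{s_\lambda(Z)>v\}\qquad\text{for all real }v.
$$
Integrating against $2e^{2v}dv$ gives
$$
1+\mathbb EN^2\ge c\int_0^{p_1}\tau^\downarrow(p)\,e^{2s_\lambda(p)}\,dp.\tag{16}
$$

If $\tau_->0$, then $p_1=1$, and the right side of (16) is at least $cM(\lambda)$.

If $\tau_-\le0$, choose $p_2\in(p_1/2,1)$ with $\tau^\downarrow\le\theta/4$ on $[p_2,1)$. On that interval $\Gamma(p)\ge3\theta(1-p)/4$, so $s_\lambda'(p)\le1/\{3(1-p)\}$. On $[p_1/2,p_2]$ we have $s_\lambda'\le C$, and on $[0,p_1]$ the function $s_\lambda$ increases. Hence
$$
e^{2s_\lambda(p)}\le Ce^{2s_\lambda(p_1/2)}(1-p)^{-2/3}\qquad(0<p<1),
$$
and $M(\lambda)\le Ce^{2s_\lambda(p_1/2)}$. The integral in (16) is at least $\{\theta-G(p_1/2)\}e^{2s_\lambda(p_1/2)}$, which is again at least $cM(\lambda)$.

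Since $M(\lambda)\to\infty$, both cases give $\mathbb EN^2\ge cM(\lambda)$ for small $\lambda$. $\square$

### A.7 Proof of Corollary 1

For $0<x\le1/2$, put
$$
d(x)=\{\tau_+-\tau^\downarrow(x)\}+\{\tau^\downarrow(1-x)-\tau_-\}.
$$
This function is non-decreasing and tends to zero at $0$. We have
$$
\Gamma(x)=(\tau_+-\theta)x+O(xd(x)),\qquad\Gamma(1-x)=(\theta-\tau_-)x+O(xd(x)).
$$
Using $\Gamma(p)\ge cp(1-p)$, it follows that for almost every $x$,
$$
\Big|s_\lambda'(x)-\frac{\tau_+}{\lambda+(\tau_+-\theta)x}\Big|+\Big|s_\lambda'(1-x)-\frac{\tau_-}{\lambda+(\theta-\tau_-)x}\Big|\le\frac{Cd(x)}{\lambda+x}.
$$
Let $\alpha=\tau_+/(\tau_+-\theta)$ and $\beta=\tau_-/(\theta-\tau_-)$. Integration gives, uniformly in $p$,
$$
s_\lambda(p)=\alpha\log\frac{\lambda+p}{\lambda}-\beta\log(\lambda+1-p)+O\Big(1+\int_0^{1/2}\frac{d(x)}{\lambda+x}\,dx\Big).
$$
The remainder is $o(\log(1/\lambda))$ in general, and $O(1)$ under the Hölder condition. Finally,
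$$
\lambda^{-2\alpha}\int_0^1(\lambda+p)^{2\alpha}(\lambda+1-p)^{-2\beta}\,dp\asymp\lambda^{-2\alpha-\max(2\beta-1,0)},
$$
with an extra factor $\log(1/\lambda)$ when $\beta=1/2$. Since $2\beta-1=(3\tau_--\theta)/(\theta-\tau_-)$, Theorem 4 gives the result. $\square$

### A.8 Proof of Proposition 2

Let $\Psi(x,t)$ consist of the conditional densities of $t+Y^{*1}$, $t+Y^{*0}$ and $t+Y^*$ given $X=x$, followed by the number $t^2$. It takes values in the separable Banach space $L_1(\langle r\rangle^2dr)^3\times\mathbb R$, and its norm is at most $C\langle t\rangle^2$. For every shift,
$$
\mathbb E\Psi(X,N)=(q_1,q_0,q,\mathbb EN^2),
$$
where $q_a$ and $q$ are the densities of $N+Y^{*a}$ and $R$.

Let $\mathcal S$ be the closure of $\{\mathbb E\Psi(X,g(X)):\mathbb Eg(X)^2<\infty\}$. We claim that $\mathcal S$ is convex. Given $g_1$ and $g_2$, approximate $\Psi(X,g_1(X))-\Psi(X,g_2(X))$ by a simple function of $X$, with mean norm error at most $\delta$. Split each level set into two parts of equal probability, which is possible because $X$ has no atoms. Using $g_1$ on one part and $g_2$ on the other gives a point within $\delta$ of the midpoint. So $\mathcal S$ is closed and midpoint convex, which proves the claim.

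For any shift $N=g(X,U)$, it follows that
$$
\mathbb E\Psi(X,N)=\int_0^1\mathbb E\Psi(X,g(X,u))\,du\in\mathcal S .
$$
Strict overlap gives $|q_1-q_0|\le q/\eta$ for every shift. The map $(x,q)\mapsto x^2/q$, with $0/0=0$, is Lipschitz on the cone $\{|x|\le q/\eta\}$. Thus
$$
V(N)=\int\frac{r^2(q_1-q_0)^2}{q}\,dr-\theta^2
$$
depends continuously on $\mathbb E\Psi(X,N)$. There are therefore functions $g_j$ with $V(g_j(X))\to V(N)$ and $\mathbb Eg_j(X)^2\to\mathbb EN^2$.

The infimum over deterministic shifts at level $\lambda$ consequently lies between $B(\lambda)$ and $B(\lambda')$ for every $\lambda'\in(0,\lambda)$. By Proposition 1(a) and Theorem 2, $B$ is convex and finite on $(0,\infty)$, hence continuous. Letting $\lambda'\uparrow\lambda$ completes the proof. $\square$
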